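# FAIR SUBMODULAR MAXIMIZATION WITH SPENDING QUOTAS: TIGHT APPROXIMATION THRESHOLDS FOR BUDGETED FAIR INFLUENCE MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a weighted ground set be divided into groups. In fair submodular maximization under a knapsack constraint, quotas bound the number of elements chosen from each group. We ask what happens when quotas also bound the money spent on each group and must hold exactly. For influence spread and all other coverage objectives, with polynomially bounded integer weights, the approximation threshold is
$$1-e^{-(1-1/e)}\approx 0.4685.$$
A randomized polynomial-time algorithm comes within any fixed $\varepsilon$ of this ratio, and exceeding it by $\varepsilon$ is NP-hard. More generally, for any fixed number $D$ of nested levels of quotas, the threshold is $\rho_D$, where $\rho_0=1$ and $\rho_{t+1}=1-e^{-\rho_t}$. For arbitrary monotone submodular objectives, we attain the same ratios in quasi-polynomial time. The main tool is a way to run and round continuous greedy on random partitions without ever changing an exact sum.

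## 1 INTRODUCTION

We consider monotone submodular maximization with a budget and two-sided quotas on the spending of each group. The starting point is fair submodular maximization with a knapsack (FSMK), which requires $w(S)\le B$ and $\ell_i\le|S\cap G_i|\le u_i$ for each group $G_i$. Its main application is budgeted fair influence maximization, where $w(e)$ is the payment to seed $e$.

Anonymous (2027) obtains a $0.387-O(\varepsilon)$ approximation for FSMK by starting from the $\ell_i$ cheapest members of every group and treating the rest of the budget as free to spend anywhere. This construction shows how little a head count promises: a group can meet its quota and receive almost none of the money. It is therefore natural to bound $w(S\cap G_i)$ as well, and to ask what this costs in approximability.

Spending quotas remove the structure behind that algorithm. Under head counts, one member of a group can always replace another. Under spending quotas, two feasible choices for a group may have no feasible set between them, so both local exchanges and independent rounding fail.

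**Contributions.** Let $\rho_0=1$ and $\rho_{t+1}=1-e^{-\rho_t}$. Then
$$\rho_1\approx0.6321,\qquad \rho_2\approx0.4685,\qquad \rho_3\approx0.3741,\qquad \rho_D\sim 2/D .$$
We prove three results. First, for coverage objectives we give a pseudo-polynomial $(\rho_D-\varepsilon)$ approximation under $D$ nested levels of exact quotas. A knapsack above arbitrarily many groups is the case $D=2$. Second, we extend this ratio to all monotone submodular objectives in quasi-polynomial time. Third, we show that $\rho_D+\varepsilon$ is NP-hard for every fixed $D$, even for influence maximization with polynomially bounded weights. Thus each level of spending quotas costs exactly one application of $x\mapsto1-e^{-x}$. Table 1 compares the guarantees.

Table 1: Offline guarantees for one knapsack and one layer of groups. Times are stated for polynomially bounded integer weights.

| Work | Quotas | Objective | Groups | Ratio | Time | Fairness |
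|---|---|---|---|---|---|---|
| Anonymous (2027) | Counts only | Submodular | Any | $0.387-O(\varepsilon)$ | Poly. | Exact |
| Mizrachi et al. (2019) | Spending | Submodular | Constant | $\rho_1-\varepsilon$ | Poly. | Relaxed |
| Via Chekuri & Pál (2005) | Spending | Submodular | Any | $\Omega(1/\log n)$ | Quasi-poly. | Exact |
| This paper | Spending | Coverage | Constant | $\rho_1-\varepsilon$, tight | Poly. | Exact |
| This paper | Spending | Coverage | Any | $\rho_2-\varepsilon$, tight | Poly. | Exact |
| This paper | Spending | Submodular | Any | $\rho_2-\varepsilon$, tight | Quasi-poly. | Exact |
| This paper | Spending | Submodular | Any | $1/3-\varepsilon$ | Poly. | Exact |

**Related work.** FSMK with head counts was also studied by Cui et al. (2024), Li et al. (2025), and Zhou et al. (2026). Our hardness result does not apply to that special case. Patel et al. (2021) consider two-sided bounds on group weight for additive objectives. Chekuri & Kumar (2004) and Schäfer & Zweers (2020) study coverage with upper bounds on group spending, where feasibility is downward closed. Chekuri et al. (2026) connect exact fairness over a matroid to submodular orienteering. Our problem can also be written as orienteering in the graph of partial sums, which gives the logarithmic ratio in Table 1.

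The closest work is that of Mizrachi et al. (2019). They obtain $1-1/e-\varepsilon$ for a constant number of packing and covering constraints, relaxing the covering constraints by a factor $1-\varepsilon$. They also introduce a greedy dynamic program with one table entry per partial sum. Our table is a version of theirs, run on a random sample in random order.

Several other ingredients are known. That continuous greedy turns an $\alpha$-approximate oracle into a ratio $1-e^{-\alpha}$ is due to Calinescu et al. (2011); our task is to preserve exact sums and to show that the loss recurs at every level. Lemma 4.1 is an inequality of Brascamp–Lieb type, proved by the entropy method of Carlen & Cordero-Erausquin (2009). The hardness proof starts from Feige (1998) and forces equality through sums of squares, as in Behrend (1946).

## 2 PROBLEM AND PRELIMINARIES

Let $N$ have $n$ elements, with nonnegative integer weights $w(e)$. All objectives are normalized, monotone, and submodular, and are accessed through value oracles. We write $g(T\mid S)=g(S\cup T)-g(S)$.

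**Definition 2.1 (FSMK with spending quotas).** Given a partition $G_1,\dots,G_h$ of $N$, maximize $f(S)$ subject to
$$w(S)\le B,\qquad \ell_i\le|S\cap G_i|\le u_i,\qquad \underline b_i\le w(S\cap G_i)\le\overline b_i\qquad(i\in[h]).$$

Groups may themselves be divided, for example into regions and then districts. The next definition allows this, as well as several resources.

**Definition 2.2 (Nested quotas).** Each element has a vector $a(e)\in\mathbb Z_{\ge0}^d$. The *signature* of $S$ is $a(S)=\sum_{e\in S}a(e)$. The elements are the leaves of a rooted tree of height $D$, and $N_v$ is the set of leaves below node $v$. Each internal node has a box $\Sigma_v\subseteq\mathbb Z^d$. The task is to maximize $f(S)$ subject to $a(S\cap N_v)\in\Sigma_v$ for every internal node $v$.

Definition 2.1 is the case $D=2$ with $a(e)=(1,w(e))$. We assume that a feasible set exists, denote the optimum by $\mathrm{opt}$, and treat $d$, $D$, and $\varepsilon$ as constants. There are at most $M=\prod_{j=1}^d(1+a_j(N))$ signatures, and we assume $M\ge2$. Running times are measured in $n$ and $M$. A time bound polynomial in $n$ and $\log M$ is impossible unless Subset Sum is easy, since deciding feasibility contains that problem.

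**Influence maximization specialization.** A *coverage function* is given by finitely many points $x$, each with a weight $\mu_x\ge0$ and a set of elements that cover it. Its value on $S$ is the total weight of the points covered by $S$. Expected spread in the independent cascade and linear threshold models has this form: a point is a pair consisting of a live-edge graph and a vertex (Kempe et al., 2003). Our algorithms never access the points, so there may be exponentially many. Coverage functions are closed under restriction, under $g\mapsto g(\cdot\mid T)$, and under averaging.

We use two standard facts.

**Lemma 2.1 (Sampling; see Feige, 2009).** *If a random subset $Y$ of a fixed set $X$ contains each element with probability at least $p$, with arbitrary correlations, then $\mathbb E\,g(Y)\ge p\,g(X)$.*

**Lemma 2.2 (Lower tail; Boucheron et al., 2000).** *Let $W\ge0$ be a function of finitely many independent variables. Suppose that for each $j$ there is a function $W_j$, not depending on the $j$th variable, such that $0\le W-W_j\le\tau$ and $\sum_j(W-W_j)\le W$. Then $\Pr[W\le\mathbb EW-t]\le\exp(-t^2/(2\tau\,\mathbb EW))$ for $t>0$.*

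## 3 AN APPROXIMATION FRAMEWORK FOR SPENDING QUOTAS

### 3.1 Solvers, tables, and training

Let $\mathcal F_v(\sigma)$ be the family of subsets of $N_v$ that have signature $\sigma$ and satisfy all constraints in the subtree of $v$. Call $\sigma$ *attainable* at $v$ if this family is nonempty. The usual subset-sum dynamic program finds all attainable signatures.

An *$\alpha$-solver* for $v$ receives an objective $g$ and an attainable $\sigma$. It always returns a member of $\mathcal F_v(\sigma)$, whose expected value is at least $\alpha$ times the maximum over that family. A leaf has a trivial $1$-solver. We now fix a node $v$ whose children $I=[k]$ have $\alpha$-solvers, with $0<\alpha\le1$, and construct a solver for $v$. Every call uses fresh randomness.

For an ordered list $A$ of children, $\mathsf{Table}(g,A)$ keeps at most one set per signature. It starts with the single entry $\varnothing$ and processes the children in order. At child $i$, it considers every entry $T$ and every signature $s$ attainable at $i$, and calls the solver of $i$ on $(g(\cdot\mid T),s)$ to obtain a set $Y$. The new table keeps, for each signature, the most valuable of the sets $T\cup Y$.

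Our algorithms *branch* over the at most $M$ entries of a table. For the analysis, fix a benchmark $O=\bigcup_{i\in I}O_i$, where each $O_i\subseteq N_i$ is feasible in the subtree of $i$. The *correct entry* of $\mathsf{Table}(g,A)$ is the one with signature $\sum_{i\in A}a(O_i)$. It exists by induction on $|A|$. The *correct branch* always takes the correct entry.

Fix an integer $m\ge3$ and put $R=m^5$. A *random ordered partition* sends each child independently to one of $m$ cells, chosen uniformly, and orders each cell uniformly at random.

**Algorithm 1** $\mathsf{Train}(g,I)$

1. Set $U_0=\varnothing$. For $r=1,\dots,R$, perform steps 2–5.
2. Define $g_r(\cdot)=\mathbb E_U\,g(\cdot\mid U_{r-1})$.
3. Draw a fresh random ordered partition $A_{r,1},\dots,A_{r,m}$ of $I$.
4. For each $j$, branch over an entry $T_{r,j}$ of $\mathsf{Table}(g_r,A_{r,j})$. Put $T_r=\bigcup_jT_{r,j}$.
5. Let $U_r$ be the random set obtained by adding each $T_{r,j}$ to $U_{r-1}$ independently with probability $1/R$.

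The sets $U_r$ are never sampled. The expectation $\mathbb E_U$ ranges over the at most $2^{mR}$ outcomes of the coins in step 5. Hence $g_r$ is evaluated exactly with a constant number of queries.

### 3.2 Analysis of the framework

The following two lemmas hold for every monotone submodular objective. Full proofs of the lemmas in Sections 3–5 are in Appendix A.

**Lemma 3.1 (Small samples).** *Let $A$ contain each child independently with probability $p$, in uniformly random order. The correct entry $T$ of $\mathsf{Table}(g,A)$ satisfies $\mathbb E\,g(T)\ge\alpha p(1-p)\,g(O)$.*

The next child is uniform among those not yet processed. An entry of small value cannot cover much of the benchmark on all of those children, so the next marginal gain is large on average.

**Lemma 3.2 (Training).** *On the correct branch, $a(T_r)=a(O)$ for every $r$, and*
$$\mathbb E\,g(U_R)\ge(1-1/m)^2(1-e^{-\alpha})\,g(O).$$

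The set $U_R$ need not be feasible. Moreover, different rounds use different partitions, so their cells cannot be reassembled into a set of signature $a(O)$. Sections 4 and 5 resolve this in two ways.

**Approximation transfer.** Let $\Phi$ be increasing and $1$-Lipschitz, with $0<\Phi(\alpha)\le\alpha$. Suppose that $\alpha$-solvers for the children always give a $(\Phi(\alpha)-\eta)$-solver for the parent. By induction on height, for small $\eta$ the root has a solver with ratio
$$\Phi^{D}(1)-D\eta, \tag{3.1}$$
where $\Phi^D$ is the $D$-fold iterate. We run this solver on every attainable signature and return the best set. For $\Phi(\alpha)=1-e^{-\alpha}$, we have $\Phi^D(1)=\rho_D$.

## 4 A PSEUDO-POLYNOMIAL ALGORITHM FOR COVERAGE AND INFLUENCE

For coverage objectives, training serves only to produce the functions $g_r$. We draw a new partition and solve each of its cells with one of these functions.

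**Algorithm 2** $\mathsf{CoverSolve}(g,\sigma)$

1. Run $\mathsf{Train}(g,I)$.
2. Draw a fresh random ordered partition $A_1,\dots,A_m$ and independent uniform indices $r_1,\dots,r_m\in[R]$.
3. For each $j$, branch over an entry $X_j$ of $\mathsf{Table}(g_{r_j},A_j)$.
4. Over all branches, return the best set $X=\bigcup_jX_j$ with $a(X)=\sigma$.

On the correct branch, the signatures of the cells add up to $\sigma$. Once training is fixed, $X_j$ depends on the new partition only through its own cell. The cells are not independent, but the next lemma shows that their dependence does little harm.

**Lemma 4.1 (Cells of a random partition).** *For any functions $h_1,\dots,h_m:2^I\to[0,1]$,*
$$\mathbb E\prod_{j=1}^mh_j(A_j)\le\prod_{j=1}^m\big(\mathbb E\,h_j(A_j)\big)^{1-1/\ln m}.$$

The exponent does not depend on $|I|$. We apply the lemma with $h_j$ equal to the probability that $X_j$ misses a given point. A martingale estimate then compares this probability with the outcomes observed in training.

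**Lemma 4.2 (Composition for coverage).** *On coverage functions, Algorithm 2 is a solver with ratio at least $1-e^{-\alpha}-1/\ln m-4/m$.*

**Theorem 4.1.** *For fixed $d$, $D$, and $\varepsilon>0$, and a coverage objective $f$, a randomized algorithm running in time $(nM)^{O(1)}$ satisfies all nested quotas exactly and achieves $\mathbb E f(\widehat S)\ge(\rho_D-\varepsilon)\,\mathrm{opt}$.*

*Proof.* Every objective passed to a child is again a coverage function. Apply Lemma 4.2 and (3.1) with a sufficiently large constant $m$. One call has at most $M^{m(R+1)}$ branches, and each table makes at most $nM^2$ calls to child solvers. Each level multiplies the cost of a value query by a constant, and the recursion has constant depth. □

Taking $D=1$, with one coordinate per constraint, gives the following consequence.

**Corollary 4.1.** *Coverage maximization under a constant number of packing, covering, and equality constraints, with polynomially bounded nonnegative integer coefficients, has a randomized polynomial-time $(1-1/e-\varepsilon)$ approximation with no violation. This includes Definition 2.1 with such weights and a constant number of groups, even if the groups overlap.*

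## 5 GENERAL MONOTONE SUBMODULAR OBJECTIVES

Lemma 4.2 treats one point at a time, which is not possible for a general objective. We instead mix the trained sets $T_1,\dots,T_R$ directly.

Suppose that the children are divided into *heavy children* and *rows*, where a row is a set of children. Suppose also that $T_1,\dots,T_R$ have the same signature on each heavy child and on each row. Put
$$q=Rm^2,\qquad\Lambda=1+q\ln M.$$
Give each child in a row an independent uniform *column* in $[q]$. A *piece* is either a heavy child or the set of children with a given row and column. For a map $\chi$ from pieces to $[R]$, let $S(\chi)$ agree on each piece with the trained set assigned to it. *Grid rounding* tries all maps $\chi$ and returns the best $S(\chi)$ with signature $a(T_1)$.

**Lemma 5.1 (Grid rounding).** *Suppose that the part of each $T_r$ in each row has $g$-value at most $\tau$. For a fixed outcome of training, grid rounding returns a set of expected value at least $(1-1/m)^2\,\mathbb E_U\,g(U_R)-m\Lambda\tau/2$.*

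A random map has the right signature with probability at least $M^{-q}$. The probability that its value is much too small is lower still. Guessing $O(\log M)$ rows and repeatedly fixing the most valuable row makes $\tau$ small enough to use this bound.

**Lemma 5.2 (Composition in general).** *There is a solver for $v$ with ratio at least $1-e^{-\alpha}-7/m$ that uses $(nM)^{O(\log^2M)}$ steps and calls to child solvers.*

Processing the cells of a single partition one after another gives a weaker ratio in less time.

**Lemma 5.3 (Sequential composition).** *There is a solver for $v$ with ratio at least $\frac{\alpha}{1+\alpha}-\frac{1+\ln m}{m}$ that uses $(nM)^{O(1)}$ steps and calls to child solvers.*

**Theorem 5.1.** *For fixed $d$, $D$, and $\varepsilon>0$, monotone submodular maximization with exact nested quotas has a randomized $(\rho_D-\varepsilon)$ approximation in time $(nM)^{O(\log^2M)}$, and a randomized $(\frac1{D+1}-\varepsilon)$ approximation in time $(nM)^{O(1)}$.*

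*Proof.* Apply (3.1) to Lemmas 5.2 and 5.3. The $D$-fold iterate of $\alpha/(1+\alpha)$ at $1$ equals $1/(D+1)$. □

## 6 MATCHING HARDNESS

We use the following theorem of Feige (1998). For every $\delta>0$, given subsets $S_1,\dots,S_s$ of a universe $P$ and an integer $k\le s$, it is NP-hard to distinguish two cases:

- **Yes:** some $k$ of the sets cover $P$.
- **No:** any $k$ of the sets cover at most a fraction $1-1/e+\delta$ of $P$.

We compose this instance with itself. For $D=2$, there are $k$ groups, and the spending quota of a group forces all its selected elements to name the same set $S_y$. The group then solves its own copy of the instance to determine how much of $S_y$ it covers. In the No case it covers only about a fraction $1-1/e$, and the parts covered by different groups are nearly independent.

**Theorem 6.1.** *For fixed $D\ge1$ and $\varepsilon>0$, approximating the nested-quota problem within $\rho_D+\varepsilon$ is NP-hard. This holds with one polynomially bounded weight per element, for explicit coverage functions and for independent cascade spread. For $D=2$, the only constraints needed are the knapsack and lower bounds on group spending.*

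The proof is in Appendix A.8. Consequently, the ratio in Theorem 4.1 is optimal unless $\mathrm{NP}=\mathrm{RP}$. The first ratio in Theorem 5.1 is optimal unless NP has randomized quasi-polynomial algorithms.

## 7 CONCLUSION

With exact quotas on spending, the approximation threshold of budgeted fair influence maximization is $1-e^{-(1-1/e)}$. Each further level of nested quotas applies $x\mapsto1-e^{-x}$ once more. The same thresholds hold for all monotone submodular objectives in quasi-polynomial time. We leave open whether polynomial time suffices for that larger class, where our guarantee is $1/(D+1)-\varepsilon$. The algorithms are offline, and the exponent in Theorem 4.1 is $\exp(O(D/\varepsilon))$, so efficient and streaming versions also remain open.

## A COMPLETE PROOFS

### A.1 Proof of Lemma 3.1

The case $p=1$ is trivial, so let $p<1$. Give the children independent uniform times $\theta_i\in[0,1]$, and let $A$ list those with $\theta_i\le p$ in order of time. Let $T(t)$ be the correct entry after time $t$, and put $\nu=\mathbb E\,g(T(p))$.

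When child $i$ is processed, one candidate for the correct entry is $T(\theta_i^-)\cup Y$, where $Y$ is returned for signature $a(O_i)$. Hence $g(T(t))$ never decreases. Given the times and the earlier coins, its expected jump at $\theta_i$ is at least $\alpha\,g(O_i\mid T(\theta_i^-))$.

The law of $T(\theta_i^-)$ given $\theta_i=t$ equals the law of $T(t)$ given $\theta_i>t$. Both are obtained by processing the other children up to time $t$. Therefore
$$\nu\ge\alpha\int_0^p\frac1{1-t}\,\mathbb E\Big[\sum_{i:\theta_i>t}g(O_i\mid T(t))\Big]dt.$$
By submodularity and monotonicity, the sum is at least $g(\bigcup_{\theta_i>t}O_i)-g(T(t))$. By Lemma 2.1, its expectation is at least $(1-t)g(O)-\nu$. Thus
$$\nu\ge\alpha p\,g(O)-\frac{p}{1-p}\,\nu,$$
which rearranges to the claim. □

### A.2 Proof of Lemma 3.2

The cells of each round partition $I$, so $a(T_r)=a(O)$.

Let $\Gamma_r=\mathbb E_U\,g(U_r)$. Counting only the outcomes in which round $r$ adds exactly one of its $m$ sets gives
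$$\Gamma_r-\Gamma_{r-1}\ge\frac1R\Big(1-\frac1R\Big)^{m-1}\sum_jg_r(T_{r,j})\ge\frac{1-1/m}{R}\sum_jg_r(T_{r,j}).$$
Condition on the earlier rounds, which fixes $g_r$. By Lemma 3.1 with $p=1/m$, the last sum has expectation at least $\alpha(1-1/m)g_r(O)$. Also, $g_r(O)\ge g(O)-\Gamma_{r-1}$. With $\gamma=\alpha(1-1/m)^2$, we obtain
$$g(O)-\mathbb E\Gamma_r\le(1-\gamma/R)\big(g(O)-\mathbb E\Gamma_{r-1}\big).$$
Hence $\mathbb E\Gamma_R\ge(1-e^{-\gamma})g(O)$. Concavity gives $1-e^{-\gamma}\ge(1-1/m)^2(1-e^{-\alpha})$. □

### A.3 Proof of Lemma 4.1

Put $\delta=1/m$ and $\theta=1-1/\ln m$. Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version.

**Claim 1.** Every probability vector $y$ on $[m]$ satisfies $\theta\sum_j\mathrm{kl}(y_j\|\delta)\le\mathrm{KL}(y\|\mathrm{uniform})$.

Let $\psi(x)=x\ln x-x+1$. The right side equals $\sum_j\delta\psi(y_j/\delta)$, and
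$$\mathrm{kl}(y_j\|\delta)=\delta\,\psi\Big(\frac{y_j}\delta\Big)+(1-\delta)\,\psi\Big(\frac{1-y_j}{1-\delta}\Big).$$
Since $\psi(x)\le(x-1)^2$, the second term is at most $(y_j-\delta)^2/(1-\delta)$. By Taylor's formula,
$$\frac{\psi(x)}{(x-1)^2}=\int_0^1\frac{1-s}{1+s(x-1)}\,ds,$$
which decreases in $x$. We have $y_j/\delta\le m$ and $\psi(m)\ge(m-1)(\ln m-1)$. The first term is therefore at least
$$(y_j-\delta)^2\,\frac{m\,\psi(m)}{(m-1)^2}\ge(\ln m-1)\,\frac{(y_j-\delta)^2}{1-\delta}.$$
Thus $\mathrm{kl}(y_j\|\delta)\le\delta\psi(y_j/\delta)/\theta$. Summing over $j$ proves the claim.

**Claim 2.** Let $P$ be uniform on cell assignments $c\in[m]^I$, and let $Q$ be any law on them. Let $P_j$ and $Q_j$ be the induced laws of $A_j$. Then $\theta\sum_j\mathrm{KL}(Q_j\|P_j)\le\mathrm{KL}(Q\|P)$.

Let $y^{(i)}$ be the law of $c_i$ under $Q$ given $c_1,\dots,c_{i-1}$. The chain rule gives
$$\mathrm{KL}(Q\|P)=\sum_i\mathbb E_Q\,\mathrm{KL}(y^{(i)}\|\mathrm{uniform}).$$
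The chain rule for $Q_j$ conditions only on which earlier children lie in cell $j$. By convexity of $\mathrm{kl}$,
$$\mathrm{KL}(Q_j\|P_j)\le\sum_i\mathbb E_Q\,\mathrm{kl}(y^{(i)}_j\|\delta).$$
Sum over $j$ and apply Claim 1.

Finally, let $Z=\mathbb E_P\prod_jh_j(A_j)$, which we may assume is positive, and take $Q=P\prod_jh_j/Z$. Jensen's inequality gives $\mathbb E_Q\ln h_j\le\mathrm{KL}(Q_j\|P_j)+\ln\mathbb E_Ph_j$. Using $\ln h_j\le0$ and then Claim 2,
$$\ln Z=\sum_j\mathbb E_Q\ln h_j-\mathrm{KL}(Q\|P)\le\theta\sum_j\mathbb E_Q\ln h_j-\mathrm{KL}(Q\|P)\le\theta\sum_j\ln\mathbb E_Ph_j.\qquad\square$$

### A.4 Proof of Lemma 4.2

Every candidate is a union of one feasible set per child, so a candidate of signature $\sigma$ belongs to $\mathcal F_v(\sigma)$. Let $O$ maximize $g$ over this family. The correct branch produces such a candidate $X$, and it suffices to bound $\mathbb E\,g(X)$.

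Let $\mathcal H_r$ be the history of this branch through training round $r$. It does not include the coins that define the sets $U_r$. Fix a point $x$, and let $n_r$ be the number of sets $T_{r,1},\dots,T_{r,m}$ that cover it. Define
$$\xi_r=1-(1-1/R)^{n_r},\qquad\pi_r=\mathbb E[\xi_r\mid\mathcal H_{r-1}],\qquad\lambda=\sum_{r=1}^R\pi_r,$$
$$y_r=\prod_{s\le r}(1-\xi_s),\qquad z_r=\prod_{s\le r}(1-\pi_s).$$
Then $0\le\xi_r\le n_r/R\le m^{-4}$, and $y_R$ is the probability, given $\mathcal H_R$, that $U_R$ misses $x$.

**Claim 1.** With $c=(1-1/\ln m)(1-m^{-4})$, we have $\Pr[X\text{ covers }x\mid\mathcal H_R]\ge c(1-z_R)$.

Let $p_r=\Pr[T_{r,1}\text{ covers }x\mid\mathcal H_{r-1}]$. The cells have the same law, so $\pi_r\le mp_r/R$.

Condition on $\mathcal H_R$. The function $g_r$ is determined by $\mathcal H_{r-1}$, and a new cell has the same law as a training cell. Hence each $X_j$ covers $x$ with probability $\bar p=\frac1R\sum_rp_r$, and $m\bar p\ge\lambda$.

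Given the unordered cells, the sets $X_j$ are independent, and the law of $X_j$ depends only on $A_j$. Apply Lemma 4.1 to $h_j(A)=\Pr[X_j\text{ misses }x\mid A_j=A,\mathcal H_R]$. This gives
$$\Pr[X\text{ misses }x\mid\mathcal H_R]\le(1-\bar p)^{m(1-1/\ln m)}\le e^{-(1-1/\ln m)\lambda}.$$
Since $\pi_r\le m^{-4}$, we have $z_R\ge\exp(-\lambda/(1-m^{-4}))$. The last bound is thus at most $z_R^{\,c}\le1-c(1-z_R)$.

**Claim 2.** $|\mathbb Ey_R-\mathbb Ez_R|\le m^{-2}\,\mathbb E\lambda$.

Put $\Delta_r=y_r-z_r$. Then $\Delta_0=0$ and
$$\Delta_r=(1-\pi_r)\Delta_{r-1}-y_{r-1}(\xi_r-\pi_r).$$
Given $\mathcal H_{r-1}$, the last term has mean zero and variance at most $\mathbb E[\xi_r^2\mid\mathcal H_{r-1}]\le m^{-4}\pi_r$. Hence
$$\mathbb E\Delta_R=-\mathbb E\sum_r\pi_r\Delta_{r-1},\qquad\mathbb E\Delta_r^2\le\mathbb E\big[(1-\pi_r)\Delta_{r-1}^2\big]+m^{-4}\,\mathbb E\pi_r.$$
Summing the second relation gives $\mathbb E\sum_r\pi_r\Delta_{r-1}^2\le m^{-4}\mathbb E\lambda$. By Cauchy–Schwarz,
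$$|\mathbb E\Delta_R|\le(\mathbb E\lambda)^{1/2}\Big(\mathbb E\sum_r\pi_r\Delta_{r-1}^2\Big)^{1/2}\le m^{-2}\,\mathbb E\lambda.$$

We now sum over the points. Each $T_{r,j}$ is contained in $T_r\in\mathcal F_v(\sigma)$, so $g(T_{r,j})\le g(O)$. Consequently,
$$\sum_x\mu_x\,\mathbb E\lambda(x)\le\frac1R\sum_{r,j}\mathbb E\,g(T_{r,j})\le m\,g(O).$$
The two claims yield $\mathbb E\,g(X)\ge c\,\big(\mathbb E\,g(U_R)-g(O)/m\big)$. Lemma 3.2 and $c\ge1-1/\ln m-1/m$ complete the proof. □

### A.5 Proof of Lemma 5.1

Let $\chi$ be uniformly random.

**Claim 1.** Averaging over the columns and $\chi$, we have $\mathbb E\,g(S(\chi))\ge(1-1/m)\,\mathbb E_U\,g(U_R)$.

Call a pair $(i,r)$ an *atom*, and let it represent $T_r\cap N_i$. The value of the union of a set of atoms is monotone submodular. The set $U_R$ includes atoms in independent blocks, one block per training cell, each with probability $1/R$.

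Replace the blocks, one at a time, by independent atoms of probability $1/R$. Lemma 2.1, applied to the marginal function given all other choices, shows that the expectation does not decrease. Next, for one child at a time, replace its $R$ independent atoms by a single uniform atom $(i,r_i)$. By subadditivity of the marginal function, the expectation again does not decrease. Call the resulting set $V$.

On heavy children, $S(\chi)$ and $V$ have the same law, and we couple them identically. Condition on the values of $\chi$ on the rows. Through their random columns, the children of row $j$ choose rounds independently. Round $r$ has probability $\beta_{j,r}$, the fraction of that row's $q$ pieces assigned to $r$.

Draw the indices $r_i$ independently of these values of $\chi$. We can couple each child's choice with $r_i$ so that, given $r_i=r$, the two agree with probability $\min\{1,R\beta_{j,r}\}$. The variable $R\beta_{j,r}$ has mean $1$ and variance at most $R/q=m^{-2}$. Thus, given all the $r_i$, each atom of $V$ is retained with probability at least $1-1/m$. Lemma 2.1 proves the claim.

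Now fix the columns and the choices on heavy children.

**Claim 2.** $\Pr[a(S(\chi))=a(T_1)]\ge M^{-q}$.

Let $\omega$ assign one independent uniform round to each whole row. Let $Y_c(\omega)$ be the signature of the resulting selection in column $c$, and let $P_c$ be its law. The trained sets have equal signatures on every row, so $\sum_cY_c(\omega)$ is the required total for the rows, for every $\omega$.

Each $Y_c$ takes at most $M$ values and so has entropy at most $\ln M$. Averaging $\sum_c\ln(1/P_c(Y_c(\omega)))$ shows that some $\omega^*$ satisfies $\prod_cP_c(Y_c(\omega^*))\ge M^{-q}$.

Under $\chi$, the column signatures are independent with laws $P_c$. With probability at least $M^{-q}$, each of them equals $Y_c(\omega^*)$. Heavy children always have the required signatures. This proves the claim.

Let $H$ be the fixed selection on heavy children, and put $W=g(S(\chi))-g(H)$ and $\mu=\mathbb EW$. Deleting one piece of a row lowers $W$ by at most $\tau$. By submodularity, these decreases sum to at most $W$. If $\tau\mu>0$, Lemma 2.2 gives
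$$\Pr\big[W\le\mu-\sqrt{2\tau\mu\Lambda}\,\big]\le e^{-\Lambda}<M^{-q}.$$
By Claim 2, some $\chi$ has the required signature and satisfies
$$W\ge\mu-\sqrt{2\tau\mu\Lambda}\ge(1-1/m)\mu-m\Lambda\tau/2.$$
If $\tau\mu=0$, then $W$ is identically zero and the same conclusion holds. Add $g(H)$, average over the fixed choices, and apply Claim 1. □

### A.6 Proof of Lemma 5.2

Let $O$ be optimal in $\mathcal F_v(\sigma)$. Put $\kappa=\lceil m^2\Lambda\rceil$ and $J=m\kappa$, both of which are $O(\log M)$. Let $\phi_i=g(O_i\mid O_1\cup\dots\cup O_{i-1})$, so that $\sum_i\phi_i=g(O)$.

Call child $i$ heavy if $\phi_i>g(O)/J$. Scan the other children in order, closing a row as soon as its $\phi$-sum exceeds $g(O)/J$. There are at most $J$ heavy children and at most $J$ rows, and each row has $\phi$-sum at most $2g(O)/J$. The solver branches over the heavy children and the row endpoints, which gives $(n+1)^{O(J)}$ choices.

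Index all tables by the list of signatures on the individual heavy children and rows. There are at most $M^{2J}$ such indices. Lemmas 3.1 and 3.2 remain valid, because their proofs need only that the index of $T\cup Y$ is determined by the index of $T$, the child, and $a(Y)$. On the correct branch, each trained set now has the signature of $O$ on every heavy child and every row.

Start with $Z_0=\varnothing$ and no frozen rows. In phase $t=1,\dots,\kappa$, do the following.

1. Run training and grid rounding on the unfrozen children, with objective $g(\cdot\mid Z_{t-1})$. Record the union of the result with $Z_{t-1}$ if it has signature $\sigma$.
2. Among all trained sets and unfrozen rows, find a row part $Y$ that maximizes $\tau_t=g(Y\mid Z_{t-1})$. Freeze that row and set $Z_t=Z_{t-1}\cup Y$. If no row remains, set $\tau_t=0$ and $Z_t=Z_{t-1}$.

Return the best recorded set over all branches. Each phase has at most $M^{2JmR}$ branches, and grid rounding tries at most $R^{J+Jq}$ maps. This gives the stated bound on the work.

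Consider the correct branch. The set $Z_\kappa$, together with $O$ on the unfrozen children, belongs to $\mathcal F_v(\sigma)$. Hence $\sum_t\tau_t=g(Z_\kappa)\le g(O)$.

Let $O^t$ be the part of $O$ on the children unfrozen at the start of phase $t$. By submodularity, $g(O^t)$ is at least their $\phi$-sum, so
$$g(O^t)\ge(1-2\kappa/J)\,g(O)=(1-2/m)\,g(O).$$
Condition on the earlier phases, and apply Lemmas 3.2 and 5.1 with benchmark $O^t$. With $c=(1-1/m)^4(1-e^{-\alpha})$, the set recorded in phase $t$ has expected value at least
$$\mathbb E\Big[g(Z_{t-1})+c\,g(O^t\mid Z_{t-1})-\frac{m\Lambda}2\tau_t\Big]\ge c\,(1-2/m)\,g(O)-\frac{m\Lambda}2\,\mathbb E\tau_t.$$
The average of the subtracted term over the phases is at most $m\Lambda\,g(O)/(2\kappa)\le g(O)/(2m)$. The best recorded set therefore has expected value at least $(1-e^{-\alpha}-7/m)\,g(O)$. □

### A.7 Proof of Lemma 5.3

Draw one random ordered partition and set $X_0=\varnothing$. For $j=1,\dots,m$, branch over an entry $T$ of $\mathsf{Table}(g(\cdot\mid X_{j-1}),A_j)$ and set $X_j=X_{j-1}\cup T$. Among the at most $M^m$ branches, return the best $X_m$ with signature $\sigma$.

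Consider the correct branch for an optimal $O$. Define
$$\phi_i(X)=g(O_i\mid X\cup O_1\cup\dots\cup O_{i-1}),\qquad d_j=\mathbb E\sum_{i\in A_j}\phi_i(X_{j-1}).$$
Each $\phi_i$ is nonincreasing in $X$. Hence $d_j\le g(O)/m$ and $\sum_jd_j\ge g(O)-\mathbb E\,g(X_m)$.

Given the first $j-1$ steps, $A_j$ samples the remaining children $I_j$ independently with probability $p_j=1/(m-j+1)$. Submodularity gives $g(\bigcup_{i\in I_j}O_i\mid X_{j-1})\ge\sum_{i\in I_j}\phi_i(X_{j-1})$. By Lemma 3.1, step $j$ gains at least $\alpha(1-p_j)d_j$ in expectation. Since $\sum_jp_j\le1+\ln m$,
$$\mathbb E\,g(X_m)\ge\alpha\Big(g(O)-\mathbb E\,g(X_m)-\frac{1+\ln m}m\,g(O)\Big).$$
Rearranging proves the lemma. □

### A.8 Proof of Theorem 6.1

For $D=1$, the coverage statement is Feige's theorem. Let $D\ge2$, and let $\delta$ be a power of $1/2$ with $5D\delta<\varepsilon$.

**Preparing the instance.** Start from Feige's instance with error $\delta/2$. Duplicate its points as evenly as possible until $|P|$ is a power of two and at least $2/\delta$ times its original size. Every covered fraction changes by at most $\delta/2$, so the gap holds with error $\delta$.

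Use linear programming to test whether the sets have a fractional cover of $P$ with total weight at most $k$. If they do not, we are in the No case. We may therefore assume that they do. Then, for every subset of $P$, some $S_y$ covers at least a fraction $1/k$ of it.

**Claim 1.** In the No case, any $j\le k$ sets, with repetitions allowed, cover at most a fraction $1-e^{-j/k}+3\delta$ of $P$.

Suppose that they leave a fraction $u$ uncovered. Adding $k-j$ sets greedily leaves at most $ue^{-(k-j)/k}$ uncovered. This quantity is at least $1/e-\delta$, so $u\ge e^{-j/k}-e\delta$.

**Tree and weights.** The internal nodes are the words $v\in[k]^t$ for $0\le t\le D-1$, ordered by prefix. Put $n_t=k^{D-t}$. There are two kinds of leaves.

- Each node $v$ of depth $D-1$ has a *regular element* $(v;z_1,\dots,z_D)$ for every $z\in[s]^D$.
- Each internal node $v$ other than the root has an *anchor* $(v,y)$ for every $y\in[s]$.

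Write the weights in a base $Q$. From least to most significant, the digits form blocks $1,\dots,D-1$ of three digits each, followed by one leading digit.

- A regular element has leading digit $1$, and has $(0,z_t,z_t^2)$ in each block $t$.
- An anchor $(v,y)$, with $v$ of depth $t$, has $(1,\ n_t(s-y),\ n_t(s^2-y^2))$ in block $t$ and zeros elsewhere.

Choose $Q$ to be one more than the largest total of a digit over all elements. Then no sum has carries, and all weights are polynomially bounded.

For a node $v$ of depth $t\ge1$, require that $w(S\cap N_v)$ have leading digit $n_t$, and that each block $t'\ge t$ equal
$$(k^{t'-t},\ n_ts,\ n_ts^2).$$
This fixes the most significant digits and leaves the others free, so it is an interval constraint on $w(S\cap N_v)$. At depth one, the interval is a single value. Let $B$ be the sum of these $k$ values. For $D=2$, the upper bounds then follow from the lower bounds and the knapsack.

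**Claim 2.** In a feasible set, each node $v$ of depth $t\ge1$ has a label $y_v$ such that every selected regular element below $v$ has $z_t=y_v$. Each node of depth $D-1$ has exactly $k$ selected regular elements. Conversely, any labels, together with any $k$ distinct values of $z_D$ at each node of depth $D-1$, give a feasible set.

The leading digit forces $n_t$ regular elements below $v$. The first digit of block $t$ forces exactly one anchor $(v,y_v)$. The other two digits give $\sum z_t=n_ty_v$ and $\sum z_t^2=n_ty_v^2$. Hence $\sum(z_t-y_v)^2=0$.

For the converse, select the anchor of each label. Each node of depth $t'$ then contributes $(1,n_{t'}s,n_{t'}s^2)$ to block $t'$. There are $k^{t'-t}$ such nodes in the subtree of $v$, which gives the required totals.

**Objective.** Let $r=\delta^{-2}$. Define $\Omega_1=P$ and $\Omega_{j+1}=P\times\Pi_j$, where $\Pi_j$ is a family of maps $[k]\to\Omega_j$ whose values are uniform and $r$-wise independent.

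To construct $\Pi_j$, take the smallest field of characteristic two with at least $\max\{k,|\Omega_j|\}$ elements. Evaluate the polynomials of degree less than $r$ at $k$ fixed points, and project the field onto $\Omega_j$ with equal fibres. By induction, each $|\Omega_j|$ is a polynomially bounded power of two, so this projection exists.

Define subsets of $\Omega_1,\Omega_2,\dots$ recursively by $C(\,;z)=S_z$ and
$$C(i_1,\dots,i_j;z_1,\dots,z_{j+1})=\big\{(x,\pi):x\in S_{z_1},\ \pi(i_1)\in C(i_2,\dots,i_j;z_2,\dots,z_{j+1})\big\}.$$
The regular element $(v;z)$ covers $C(v;z)\subseteq\Omega_D$, and anchors cover nothing. Let $f$ be the covered fraction of $\Omega_D$.

Fix a feasible set. For a node $v$ of depth $t$, delete the first $t$ entries of both words of every selected regular element below $v$. Let $W_v\subseteq\Omega_{D-t}$ be the union of the corresponding sets $C$. The value of $f$ is the measure of $W_{\mathrm{root}}$. At depth $D-1$, the set $W_v$ is a union of $k$ original sets. At every other node, Claim 2 gives
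$$W_v=\big\{(x,\pi):\ x\in S_{y_{vi}}\text{ and }\pi(i)\in W_{vi}\text{ for some }i\in[k]\big\}.\tag{A.1}$$

**Yes case.** Use a cover by $k$ sets to label the children of every node and to choose the values $z_D$. By (A.1), each $W_v$ is its whole space. Thus $\mathrm{opt}=1$.

**No case.** We show by induction on $j$ that every $W_v\subseteq\Omega_j$ has measure at most $\rho_j+4j\delta$. For $j=1$, this follows from the No condition.

For the step, enlarge the sets $W_{vi}\subseteq\Omega_j$ to a common measure $c$, equal to the larger of $\delta$ and their largest measure. This is possible because $\delta|\Omega_j|$ is an integer. By induction, $c\le\rho_j+4j\delta$.

Let $b_x$ be the number of indices $i$ with $x\in S_{y_{vi}}$. If $b_x\le r$, independence shows that $(x,\pi)$ is covered with probability $1-(1-c)^{b_x}$. If $b_x>r$, then $(1-c)^{b_x}\le e^{-1/\delta}\le\delta$. In both cases, the probability is at most $1-(1-c)^{b_x}+\delta$.

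The average of $1-(1-c)^{b_x}$ over $x$ is the expected fraction of $P$ covered when each of the $k$ sets $S_{y_{vi}}$ is kept independently with probability $c$. By Claim 1 and concavity, this is at most $1-e^{-c}+3\delta$. The measure of $W_v$ is therefore at most
$$1-e^{-c}+4\delta\le\rho_{j+1}+4(j+1)\delta.$$
Hence $\mathrm{opt}\le\rho_D+4D\delta<\rho_D+\varepsilon$, which proves the coverage statement.

**Influence spread.** For any $D\ge1$, create $n/\delta$ vertices for each point, where $n$ is the number of elements constructed above. Add an arc of probability one from each element to every copy of each point that it covers. Give the new vertices weight $B+1$, so that they cannot be seeds, and impose no further quota on them.

After normalization, the spread of a feasible set exceeds its covered fraction by at most $\delta$, which accounts for the seeds themselves. The optimum is thus at least $1$ in the Yes case and at most $\rho_D+5D\delta<\rho_D+\varepsilon$ in the No case. □
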